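\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\hhh}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\cyc}{cyc}
\DeclareMathOperator{\comp}{comp}
\DeclareMathOperator{\ov}{ov}

\title{The Euclidean Dimension of Random Preference Profiles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Euclidean dimension of a preference profile with $n$ voters and $m$ alternatives is the least $d$ for which the voters' rankings can be explained by distances in $\R^d$.
We study by how much it falls short of its upper bound $\min\{n,m\}$ when the rankings are independent and uniformly random and $n,m\to\infty$.
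With high probability, the difference is $(1+o(1))\,n\ln m/m+O(1)$ if $m/n\to\infty$, and it has order $\ln m$ if $m/n$ tends to a positive constant other than $1$.
If $n/m\to\infty$ and $n=m^{\gamma+o(1)}$ with $1\le\gamma\le 2$, then it is $(c+o(1))\ln m$, where $c\in[0,1]$ solves $c-c\ln c=2-\gamma$.
For $n=m$, in contrast, it is at least of order $\sqrt n$.
We also locate two families of sharp thresholds, for every fixed $k\ge1$ and $d\to\infty$.
With $d+1+k$ voters, a random profile stops being $d$-Euclidean at $d\ln d/k$ alternatives.
With $d+1+k$ alternatives, it stops at $k!\,d^2\ln\ln d/(\ln d)^{k-1}$ voters.
\end{abstract}

\section{Introduction}

Spatial models explain rankings by geometry: voters and alternatives are points of $\R^d$, and each voter orders the alternatives by their distance from her.
A profile that arises in this way is called \emph{$d$-Euclidean}~\cite{Coombs,BL}.
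Recognizing such profiles is hard for every $d\ge 2$~\cite{Peters}, so it is useful to know what the size of a profile alone says about its dimension.
Bogomolnaia and Laslier~\cite{BL} prove that $d$ dimensions suffice for $d$ voters or for $d+1$ alternatives, and that they can fail for $d+2$ voters and $d+2$ alternatives.
Bulteau and Chen~\cite{BC} complete the picture for $d=2$, and they draw, for small $d$, the boundary in the $(n,m)$-plane at which the first non-$d$-Euclidean profile appears.
The known counterexamples on these boundaries are highly structured.
To judge whether a successful embedding says anything about the data, one needs a different boundary, namely the one at which \emph{unstructured} rankings stop being $d$-Euclidean.
Thorburn et al.~\cite{TPV} ask which proportion of all profiles is $d$-Euclidean.
They bound it by searching for Condorcet cycles, which is effective when $d$ is much smaller than $n$ and $m$; for $m=d+2$ their bound needs factorially many voters.
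Counting sign patterns~\cite{Warren}, as Bilu and Linial~\cite{BiluLinial} do for a related problem, gives the typical dimension only up to a constant factor.

We determine both arms of the boundary for random profiles, that is, the threshold in each row $n=d+1+k$ and in each column $m=d+1+k$, for fixed $k\ge1$ and $d\to\infty$.
More generally, we show that the dimension is only logarithmically smaller than $\min\{n,m\}$ away from the diagonal $n=m$, and polynomially smaller on it.
Table~\ref{tab:overview} summarizes the results; the formal statements are Theorems~\ref{thm:thresholds} and~\ref{thm:dimension}.
We do not treat the row $n=d+1$, and on the diagonal we bound the difference only from below.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{ll}
\hline
Size ($k\ge 1$ fixed, $d\to\infty$) & Sharp threshold for being $d$-Euclidean\\
\hline
$n=d+1+k$ voters & $m\sim d\ln d/k$\\
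$m=d+1+k$ alternatives & $n\sim k!\,d^2\ln\ln d/(\ln d)^{k-1}$\\
\hline
Size ($n,m\to\infty$) & $\min\{n,m\}$ minus the Euclidean dimension\\
\hline
$m/n\to\infty$ & $(1+o(1))\,n\ln m/m+O(1)$\\
$m/n\to$ a positive constant other than $1$ & $\Theta(\ln m)$\\
$m=n$ & $\Omega(\sqrt n)$\\
$n/m\to\infty$, $n=m^{\gamma+o(1)}$, $1\le\gamma\le2$ & $(c+o(1))\ln m$, where $c\in[0,1]$, $c-c\ln c=2-\gamma$\\
\hline
\end{tabular}
\caption{Behavior of a uniformly random profile, with high probability.}
\label{tab:overview}
\end{table}

Our starting point is the theorem of Good and Tideman~\cite{GT} that Stirling numbers count the rankings generated by one \emph{fixed} generic placement of the alternatives.
Kabluchko et al.~\cite{KVZ} connect such counts with convex hulls of random walks, and Kamiya et al.~\cite{KTT} classify the sets of rankings that occur for $m=d+2$.
Our task is to control all placements at once.
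For the negative results we combine the counting of Zaslavsky~\cite{Zaslavsky} with the cutting argument of Warren~\cite{Warren}.
For the hardest positive result we add the voters one at a time, as Talagrand~\cite{Talagrand} adds constraints to the perceptron.
The factor $\ln\ln d$ has a counterpart in the work of Montanari et al.~\cite{MZZ} on the negative perceptron.

Section~\ref{sec:def} fixes the notation.
Section~\ref{sec:neg} proves the negative results.
Sections~\ref{sec:alt} and~\ref{sec:vot} find embeddings for many alternatives and for many voters, respectively.
Section~\ref{sec:main} combines these bounds, and Section~\ref{sec:concl} lists open questions.

\section{Definitions and notations}\label{sec:def}

A \emph{profile} consists of $n$ rankings (strict linear orders) of the alternatives $[m]=\{1,\dots,m\}$.
In a \emph{random profile} the rankings are independent and uniform.
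Throughout, $L=\ln m$, the number $m$ is large, and $\eps\in(0,1)$ is fixed.
``With high probability'' (w.h.p.) refers to $m\to\infty$.
We write $u[a]$ for an entry of a vector and $|u|$ for its Euclidean norm.

\begin{definition}
A profile is \emph{$d$-Euclidean} if there are points $x_1,\dots,x_m,v_1,\dots,v_n\in\R^d$ such that voter $i$ prefers $a$ to $b$ exactly when $|x_a-v_i|<|x_b-v_i|$.
Its \emph{Euclidean dimension} is the least such $d$, and its \emph{deficiency} $\Delta$ is $\min\{n,m\}$ minus this dimension.
\end{definition}

By~\cite{BL} we have $\Delta\ge0$.
A profile stays $d$-Euclidean when voters or alternatives are deleted.

\paragraph{Utilities.}
A \emph{utility} of a ranking is a vector $u\in\R^m$ with $u[a]>u[b]$ whenever $a$ is preferred to $b$.
Subtracting a constant moves it into $V=\{u:\sum_a u[a]=0\}$.
A voter at the point $v$ has the utility $a\mapsto 2\ip{v}{x_a}-|x_a|^2$.
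Hence the voters of a $d$-Euclidean profile have utilities in a subspace of $V$ of dimension at most $d+1$.
Conversely, if $a\mapsto\ip{w}{x_a}$ is a utility of a voter, then we can place her \emph{far away}, at $tw$ for large $t$.

\paragraph{Cycles.}
For a permutation $\pi$ of $[m]$ with $\cyc(\pi)$ cycles, let $V_\pi\subseteq V$ consist of the vectors that are constant on each cycle, so that $\dim V_\pi=\cyc(\pi)-1$.
For $\bpi=(\pi_1,\dots,\pi_n)$ put $V_{\bpi}=V_{\pi_1}\times\dots\times V_{\pi_n}$.
For a uniform $\pi$ let $p_k=\Pr[\cyc(\pi)\le k]$ and $q_k=\Pr[\cyc(\pi)=k]$.
The identity $\Ex\, y^{\cyc(\pi)}=y(y+1)\cdots(y+m-1)/m!$ gives $p_k\ge 1/m$ and
\begin{equation}\label{eq:cyc}
\Ex\, y^{\cyc(\pi)-1}\le m^{y-1}\quad(y\ge1),\qquad q_{k+1}\le 2Lq_k/k.
\end{equation}
We also use the standard asymptotics (see~\cite{Hwang})
\begin{equation}\label{eq:asym}
p_k\sim q_k\sim\frac{L^{k-1}}{(k-1)!\,m}\quad(k\text{ fixed}),\qquad
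p_k=m^{c-c\ln c-1+o(1)}\quad(k/L\to c\in(0,1)).
\end{equation}

\paragraph{Configurations.}
Fix $k\ge1$ and a nonzero $\be\in\R^k$.
A \emph{configuration} is a $k\times m$ matrix $G$ whose columns $g_1,\dots,g_m$ sum to zero.
It \emph{serves} a ranking if the ranking has a utility $u$ with $Gu=\be$.
Let $S_t$ be the sum of the $g_a$ over the top $t$ alternatives.
Then $G$ serves the ranking if and only if $\be=\sum_{t=1}^{m-1}c_tS_t$ with all $c_t>0$.
If it does not, then the $S_t$ do not positively span $\R^k$.
So there is a unit vector $\mu$ with $\ip{\mu}{S_t}\ge0$ for all $t$; we call any such vector a \emph{witness} for $G$.
For $k=1$ the next lemma is due to Kamiya et al.~\cite{KTT}.

\begin{lemma}\label{lem:gale}
Let $m=d+1+k$.
If a profile is $d$-Euclidean, then some configuration of rank $k$ serves all its voters.
Conversely, suppose that $G$ serves all voters and that every open half-space with the origin on its boundary contains more than $k$ of the $g_a$.
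Then the profile is $d$-Euclidean.
\end{lemma}

\begin{proof}
Perturb an embedding so that the constant vector, the $d$ coordinate vectors $(x_a[j])_a$ and $(|x_a|^2)_a$ are linearly independent.
Choose $G$ whose kernel is spanned by the first $d+1$ of them and which maps the last one to $-\be$.

For the converse, note that $G$ has rank $k$.
Choose $x_a\in\R^d$ whose coordinate vectors, together with the constant vector, span $\ker G$.
As $Q$ ranges over the positive definite matrices, the vectors $\sum_a(x_a^{\top}Qx_a)g_a$ form a convex cone.
If this cone were not $\R^k$, then some $\mu\ne0$ would satisfy $\sum_a\ip{\mu}{g_a}f[a]^2\ge0$ for every combination $f$ of the coordinate vectors.
Adding a constant to $f$ does not change this sum, so the inequality would hold on all of $\ker G$.
But $k+1$ alternatives with $\ip{\mu}{g_a}<0$ support a nonzero $f\in\ker G$, a contradiction.
After a linear change of coordinates we therefore have $\sum_a|x_a|^2g_a=-\be$.
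Now $Gu=\be$ implies that $u[a]=2\ip{v}{x_a}-|x_a|^2+\text{const}$ for some $v$.
\end{proof}

\section{Large non-$d$-Euclidean preference profiles}\label{sec:neg}

In this section, we bound the probability that a random profile is $d$-Euclidean.
The first lemma replaces each random ranking by the linear space $V_\pi$ of a random permutation.
We write $\comp(Y)$ for the number of connected components of $Y$.

\begin{lemma}\label{lem:count}
Let $\Phi\colon\R^D\times V^n\to\R^E$ be a polynomial map.
Suppose that, for every $\bpi$, the vector $b$ is a regular value of the restriction of $\Phi$ to $\R^D\times V_{\bpi}$, and let $Y_{\bpi}$ be the fiber of this restriction over $b$.
Then, for a random profile and a uniform $\bpi$,
\[
\Pr\bigl[\Phi(\lambda,u_1,\dots,u_n)=b\text{ for some $\lambda$ and some utilities $u_i\in V$ of the voters}\bigr]\le\Ex\comp(Y_{\bpi}).
\]
Equality holds if $\Phi$ is linear.
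\end{lemma}

\begin{proof}
Let $\hhh$ be a finite set of linear hyperplanes.
Let $w_\hhh(X)$ be the absolute value of its M\"obius function at a flat $X$, and $0$ at other subspaces.
We claim that every semialgebraic submanifold $Y$ transversal to all flats satisfies
\[
\comp\Bigl(Y\setminus\bigcup\hhh\Bigr)\le\sum_X w_\hhh(X)\comp(Y\cap X).
\]
This is trivial for $\hhh=\emptyset$.
Otherwise take $H\in\hhh$, put $\hhh'=\hhh\setminus\{H\}$, and let $\hhh''$ be the arrangement induced on $H$.
From the manifold $Y\setminus\bigcup\hhh'$ delete the components of $(Y\cap H)\setminus\bigcup\hhh''$ one by one.
Each is a relatively closed connected hypersurface, so its deletion creates at most one new component, and exactly one if $Y$ is an affine subspace.
The claim follows by induction from the deletion--restriction identity $w_\hhh=w_{\hhh'}+w_{\hhh''}$ (see~\cite{OT}), with equality in the affine case.

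Apply the claim to $Y=\Phi^{-1}(b)$ and the hyperplanes $u_i[a]=u_i[a']$.
The flats are the spaces $\R^D\times V_{\bpi}$.
The weight of a flat is the product of $(|B|-1)!$ over all cycles $B$, which is the number of tuples $\bpi$ that yield it.
Distinct profiles give distinct components, and we divide by $(m!)^n$.
\end{proof}

In particular, if $\Phi\colon V^n\to\R^E$ is linear and $b$ lies in no proper subspace of the form $\Phi(V_{\bpi})$, then
\begin{equation}\label{eq:linear}
\Pr[\Phi(u_1,\dots,u_n)=b\text{ for some utilities }u_i]=\Pr[\Phi(V_{\bpi})=\R^E].
\end{equation}

\begin{lemma}\label{lem:bezout}
Let $A(\lambda)$ be an $E\times N$ matrix depending affinely on $\lambda\in\R^D$.
Let $b$ be a regular value of $(\lambda,u)\mapsto A(\lambda)u$, with fiber $Y$.
Then $Y=\emptyset$ if $D+N<E$, and $\comp(Y)\le(3/x)^D(1+x)^{N+E}$ for all $0<x\le1$.
\end{lemma}

\begin{proof}
The first claim follows from regularity.
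The squared distance from a generic point is a Morse function on $Y$, and it has a minimum on each component.
So $\comp(Y)$ is at most the number of nonsingular solutions of the Lagrange equations.
Group the unknowns into $\lambda$ and $(u,\ell)$, where $\ell\in\R^E$ is the multiplier.
There are $N+E$ equations of bidegree at most $(1,1)$ and $D$ equations of bidegree at most $(1,2)$.
By the multihomogeneous B\'ezout theorem~\cite{MS}, the number of nonsingular solutions is at most the coefficient of $x^D$ in $(x+1)^{N+E}(x+2)^D$.
This coefficient is at most $x^{-D}(1+x)^{N+E}3^D$.
\end{proof}

\begin{theorem}\label{thm:neg1}
Let $k\ge1$.
Suppose that $n=d+1+k$ and $(D,E)=(kn,k(m-1))$, or that $m=d+1+k$ and $(D,E)=(k(m-1),kn)$.
Then w.h.p.\ a random profile is not $d$-Euclidean, provided that
\begin{itemize}
\item[(i)] $D=o(E)$ and $E\ge(1+\eps)nL$, or
\item[(ii)] $D\le(1-\eps)E$ and $E\ge C_\eps nL$, for a suitable constant $C_\eps$.
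\end{itemize}
\end{theorem}

\begin{proof}
If $n=d+1+k$, then the voters of a $d$-Euclidean profile have utilities satisfying $k$ independent relations $\sum_i\lambda_{ji}u_i=0$ in $V$.
If $m=d+1+k$, then Lemma~\ref{lem:gale} gives $Gu_i=\be$ for all $i$, with $\lambda=G$ of rank $k$.
In both cases we obtain a solution of a bilinear system $\Phi(\lambda,u)=b_0$ with $\lambda\in\R^D$ and $E$ equations, at which $\Phi(\lambda,\cdot)$ is onto.
The utilities form an open set and there are finitely many profiles.
So we may replace $b_0$ by any nearby $b$, and by Sard's theorem we may choose $b$ as in Lemma~\ref{lem:count}.

Let $N=\dim V_{\bpi}$.
For $y\ge1$ the indicator of $N\ge E-D$ is at most $y^{N+D-E}$.
By Lemmas~\ref{lem:count} and~\ref{lem:bezout} and by~\eqref{eq:cyc}, the profile is $d$-Euclidean with probability at most
\[
(3y/x)^D\,\bigl((1+x)/y\bigr)^E\,m^{\,n(y(1+x)-1)}.
\]
In case (i) take $y=1+\eps$.
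The logarithm of the bound is at most $E\bigl(o(1)+2x+\frac{\eps}{1+\eps}-\ln(1+\eps)\bigr)$, which tends to $-\infty$ for a small constant $x$.
In case (ii) take $x=1$, choose $y$ with $6y^{-\eps}=e^{-2}$, and put $C_\eps=2y$.
The bound is then at most $(6y^{-\eps})^Em^{2yn}\le e^{-E}$.
\end{proof}

For $m=d+1+k$ with $k\le L$ we need a finer count, in which only permutations with at most $k+1$ cycles matter.

\begin{theorem}\label{thm:neg2}
Let $m=d+1+k$ with $1\le k\le L$.
If $n\ge(1+\eps)\,km\ln L/p_k$, then w.h.p.\ a random profile is not $d$-Euclidean.
\end{theorem}

\begin{proof}
Fix configurations $\xi_1,\dots,\xi_n$ and consider the system $(G+\xi_i)u_i=\be$, $i\in[n]$, where $G$ has $D=k(m-1)$ free entries.
It has a solution in utilities for every $d$-Euclidean profile.
Indeed, for $G$ as in Lemma~\ref{lem:gale} and large $s$, each $G+\xi_i/s$ still serves voter $i$, and hence so does $sG+\xi_i$.

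Every solution has all $u_i\neq0$, so the system is a submersion at its solutions when $\xi$ is counted as a variable.
By parametric transversality, for almost every $\xi$ its right-hand side is a regular value on every $\R^D\times V_{\bpi}$, and the same holds for every subsystem of voters.

Fix $\bpi$, and let $n_0$ be the number of $i$ with $\cyc(\pi_i)\le k$.
Their subsystem has $kn_0$ equations and at most $D+(k-1)n_0$ unknowns.
Thus $Y_{\bpi}=\emptyset$ unless $n_0\le D$.

Next let $I=\{i:\cyc(\pi_i)\le k+1\}$, and let $Y^I$ be the manifold of solutions $(G,(u_i)_{i\in I})$ of the subsystem $I$ with $u_i\in V_{\pi_i}$.
We claim that $\comp(Y_{\bpi})\le\comp(Y^I)$ for almost every $\xi$.
Call $G$ \emph{singular} if $(G+\xi_i)V_{\pi_i}\ne\R^k$ for some $i\notin I$.
For such $i$ we have $\dim V_{\pi_i}\ge k+1$, so the non-surjective maps $V_{\pi_i}\to\R^k$ have codimension at least two.
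Since $Y^I$ does not depend on these $\xi_i$, for almost every $\xi$ the points with singular $G$ form a closed semialgebraic subset of $Y^I$ of codimension at least two.
Deleting it disconnects no component, and over the remainder $Y_{\bpi}$ is a bundle of affine spaces.

It remains to see that this bundle is dense in $Y_{\bpi}$.
Given $G$ and nonzero $u_1,\dots,u_n$, the $\xi$ that solve the system form an affine space, and those that make $G$ singular form a proper algebraic subset of it.
So the singular solutions $(G,u,\xi)$ have smaller dimension than the set of all solutions.
For almost every $\xi$ they therefore have positive codimension in the manifold $Y_{\bpi}$.
This proves the claim.

Fix $\xi$ that works for all $\bpi$.
Lemma~\ref{lem:bezout} gives $\comp(Y^I)\le(3/x)^D(1+x)^{2k|I|}$.
For $0<\delta\le 1/10$ the indicator of $n_0\le D$ is at most $\delta^{\,n_0-D}$.
By Lemma~\ref{lem:count}, the profile is $d$-Euclidean with probability at most
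\[
\Bigl(\frac{3}{x\delta}\Bigr)^{D}\Bigl(1-p_k+\delta p_k(1+x)^{2k}+q_{k+1}\bigl((1+x)^{2k}-1\bigr)\Bigr)^n .
\]
Take $x=\delta/L$, so that $(1+x)^{2k}\le1+3kx\le 2$.
By~\eqref{eq:cyc} the bound is at most $(3L/\delta^2)^{km}\exp(-(1-8\delta)p_kn)$, which tends to $0$ if $\delta$ is small in terms of $\eps$.
\end{proof}

\section{$d$-Euclidean profiles with many alternatives}\label{sec:alt}

In this section, we save dimensions by making the voters' utilities linearly dependent.

\begin{lemma}\label{lem:sum}
If $n\ge(1+\eps)m/L$, then w.h.p.\ $n$ random voters have utilities that sum to zero.
\end{lemma}

\begin{proof}
Apply~\eqref{eq:linear} to the sum map $V^n\to V$, once with a generic $b$ and once with $-b$, and add the two solutions.
It remains to show that w.h.p.\ the indicator vectors of the cycles of $n$ random permutations span $\R^m$.

The cycles of a uniform permutation, viewed as sets, can be generated in rounds~\cite[Chapter~3]{Pitman}.
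In round $j$ we draw a uniform $U_j\in[0,1]$, and each remaining element joins the $j$th block independently with probability $U_j$.
Empty blocks are discarded.

Suppose that the earlier permutations span a subspace of codimension $c\ge1$.
Choose a set $A$ of $c$ alternatives whose unit vectors form a basis modulo this subspace.
If $N\ge j$ elements of $A$ remain before round $j$, then $N-j+1$ of them are linearly independent modulo everything spanned so far.
Given the decisions of all other elements, at most one outcome for these puts the new block into the current span (this argument is Odlyzko's~\cite{Odlyzko}).
So round $j$ fails to enlarge the span with probability at most
\[
\Ex\max\{U_j,1-U_j\}^{N-j+1}\le\min\{3/4,\;2/(N-j+2)\}.
\]
In particular, each permutation lowers $c$ with probability at least $1/4$.

Now let $c\ge m/L^2$, $\delta=\eps/10$ and $J=\lfloor(1-\delta)L\rfloor$.
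By the law of large numbers, w.h.p.\ $\prod_{j\le J}(1-U_j)\ge m^{-1+\delta/2}$, and then w.h.p.\ at least $m^{\delta/3}$ elements of $A$ survive $J$ rounds.
So the permutation lowers $c$ by at least $J$ with probability $1-o(1)$.
Hence w.h.p.\ the first $\lceil(1+\eps/2)m/L\rceil$ permutations bring $c$ below $m/L^2$, and the others bring it to $0$.
\end{proof}

A linear representation can be turned into a Euclidean one that accommodates one more voter.

\begin{lemma}\label{lem:quadric}
Let $s=\lceil\sqrt m\,\rceil$.
If all but $2s+1$ voters have utilities in a common subspace of dimension $r$, then the profile is $(r+2s)$-Euclidean.
\end{lemma}

\begin{proof}
Number the exceptional voters $0,\dots,2s$.
Choose utilities $f_1,\dots,f_s$ of voters $1,\dots,s$ such that all $s\times s$ minors of the matrix $(f_l[a])$ are nonzero.
For $j=1,\dots,s$, let $h_j$ be the indicator vector of the shortest top segment of voter $s+j$ that contains $s$ alternatives not covered by $h_1,\dots,h_{j-1}$.
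If fewer than $s$ are uncovered, take all of $[m]$.
The segments cover $[m]$, so the entrywise products $h_jf_l$ span $\R^m$ by block triangularity.

Hence there are numbers $c_{jl}$ such that, for every $\delta$, the polynomial
\[
\Psi(h,f)=\sum_j(h_j^2-h_j)+\delta\Bigl(\sum_l f_l^2+\sum_{j,l}c_{jl}h_jf_l\Bigr)
\]
vanishes at all $m$ points $(h[a],f[a])\in\R^{2s}$.
Fix $\delta>0$ so small that its quadratic part is positive definite.
Append $r$ coordinates given by a basis of the common subspace, and add a tiny multiple of the sum of their squares to $\Psi$.
Replace each $h_j$ by a nearby utility of voter $s+j$, and call the resulting points $x_a\in\R^{r+2s}$.
The products $h_jf_l$ still span $\R^m$.
So a small change of the $c_{jl}$ makes $a\mapsto-\Psi(x_a)$ a utility of voter $0$, and the quadratic part stays positive definite.
In suitable affine coordinates $\Psi(x)=|x|^2+\text{const}$, and we place voter $0$ at the origin.
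Every other voter has a utility that is linear in $x_a$ and is placed far away.
\end{proof}

\begin{theorem}\label{thm:pos1}
Let $n=d+1+k$ with $k\ge1$.
If $km\le(1-\eps)nL$, then w.h.p.\ a random profile is $d$-Euclidean.
\end{theorem}

\begin{proof}
Set aside $2s+1=o(n)$ voters.
Among the others, form $\lfloor(1+\eps/4)k\rfloor$ disjoint groups of size $\lceil(1+\eps/2)m/L\rceil$.
By Lemma~\ref{lem:sum}, the expected number of groups without utilities that sum to zero is $o(k)$.
By Markov's inequality, w.h.p.\ at most $\eps k/4$ groups fail, so at least $k$ succeed.
Now apply Lemma~\ref{lem:quadric} with $r=n-2s-1-k$.
\end{proof}

For $n=m$ much more can be saved, because a random square matrix is close to a matrix of lower rank.

\begin{theorem}\label{thm:diag}
There is a constant $c>0$ such that w.h.p.\ a random profile with $n=m$ has $\Delta\ge\lfloor c\sqrt n\rfloor$.
\end{theorem}

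\begin{proof}
Let $k=\lfloor c\sqrt n\rfloor$ and $K=Ck$, where $C$ is a large integer and $c$ is small in terms of $C$.
Implied constants depend on neither.
Take an $n\times n$ standard Gaussian matrix with rows $A_i$.
Round each entry independently and without bias to an adjacent multiple of $1/K$, obtaining rows $h_i$.
Attach an independent random sign $\sigma_i[a]$ to each entry.
Voter $i$ ranks by $h_i$, breaks ties by $\sigma_i$, and breaks the remaining ties at random.
This is a random profile.

Let the rows of the $k\times n$ matrix $\Gamma$ be the right singular vectors for the $k$ smallest singular values of the Gaussian matrix.
W.h.p.\ these values are $O(k/\sqrt n)$~\cite{Szarek}.
The corresponding left and right singular subspaces are uniformly distributed.
Hence w.h.p.\ the projection of each coordinate unit vector onto the left one has length at most $2\sqrt{k/n}$, which gives $|\Gamma A_i|=O(c^2/\sqrt k)$ for all $i$.
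Also, w.h.p.\ $\|\Gamma^\top\mu\|_1\ge0.7\sqrt n$ for all unit $\mu$, because random subspaces of $\ell_1^n$ of dimension $o(n)$ are almost Euclidean~\cite{FLM}.
Hoeffding's inequality and a $1/2$-net give $|\Gamma(h_i-A_i)|=O(\sqrt k/K)$ for all $i$, w.h.p.
Finally, by Chernoff bounds, w.h.p.\ each $h_i$ takes each value at most $n/K$ times and has at most $n/100$ entries outside $[-3,3]$.
Condition on all this; the signs are still independent and uniform.

Fix $i$.
For each of the at most $6K+1$ values $\ell\in[-3,3]$ of $h_i$, let $w_\ell=\sum_{a:h_i[a]=\ell}\sigma_i[a]\Gamma_a$, where $\Gamma_a$ is a column of $\Gamma$.
The convex set $\{\sum_\ell t_\ell w_\ell:0\le t_\ell\le1\}$ has the support function $\psi(\mu)=\sum_\ell\max\{\ip{\mu}{w_\ell},0\}$.
For a unit $\mu$, let $y_\ell$ be the restriction of $\Gamma^\top\mu$ to $\{a:h_i[a]=\ell\}$.
By Cauchy--Schwarz, $\sum_\ell\|y_\ell\|_1\ge0.6\sqrt n$ and $0.6\sqrt K\le\sum_\ell|y_\ell|\le\sqrt{7K}$.
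Khintchine's inequality then gives $\sqrt K/5\le\Ex\psi(\mu)\le2\sqrt K$.
By the bounded differences inequality, $\psi(\mu)$ deviates from its mean by more than $\sqrt K/20$ with probability at most $2e^{-K/800}$.
Take a union bound over a $1/100$-net and use that $\psi$ is sublinear.
For large $C$ we get $\psi\ge\sqrt K/8$ on the unit sphere, with probability at least $1-e^{-k}$.

So w.h.p., for every $i$, the convex set contains the ball of radius $\sqrt K/8$ around the origin.
Add a tiny utility of voter $i$ to $h_i$ to obtain $h_i'$.
We have $3K|\Gamma h_i'|=O(c^2\sqrt C+1/\sqrt C)\sqrt K<\sqrt K/8$.
Hence there are $t_\ell\in[0,1]$, with $t_\ell=0$ for $|\ell|>3$, such that $u_i[a]=h_i'[a]+t_{h_i[a]}\,\sigma_i[a]/(3K)$ satisfies $\Gamma u_i=0$.
This $u_i$ is a utility of voter $i$.
Use a basis of $\ker\Gamma$ as the $n-k$ coordinates of the alternatives, and place all voters far away.
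\end{proof}

\section{$d$-Euclidean profiles with many voters}\label{sec:vot}

In this section, $m=d+1+k$ with $1\le k\le L$, and $p=p_k$.
We start with many configurations and show that some of them survive all voters.

Let $P$ be the law of the configuration obtained from $m$ independent uniform points of $[-1,1]^k$ by subtracting their mean.
Then $|g_a|\le2\sqrt k$, and the rows of $G$ are independent.
Call $G$ in the support of $P$ \emph{regular} if the following hold.
\begin{itemize}
\item[--] For every partition of $[m]$ into more than $k$ blocks, the sums of the $g_a$ over the blocks span $\R^k$. For at most $k$ blocks, their span misses $\be$.
\item[--] The matrix $GG^\top/m$ is within $m^{-1/4}$ of $I/3$ in operator norm.
\end{itemize}
The first condition holds almost surely, and the second holds w.h.p.\ by Hoeffding's inequality.
By~\eqref{eq:linear}, a regular $G$ fails to serve a random ranking with probability exactly $p$.
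For a unit $\mu$, the numbers $\ip{\mu}{g_a}$ sum to zero, their squares sum to at least $m/4$, and they are bounded by $2\sqrt k$ in absolute value.
So at least $m/(32k)>k$ of them are positive.
By Lemma~\ref{lem:gale}, it suffices to find a regular configuration that serves all voters.

For every unit $\mu$, every $y\in\R^m$ and every $r\ge1/m$,
\begin{equation}\label{eq:ball}
P\bigl[\|G^\top\mu-y\|_1\le rm\bigr]\le(6\sqrt k\,r)^m .
\end{equation}
Indeed, before centering, the entries of $G^\top\mu$ are independent with densities at most $\sqrt k/2$.
Rounding their mean to a multiple of $r$ covers the event by at most $3\sqrt k\,m$ balls of $\ell_1$-radius $2rm$, each of volume at most $(4er)^m$.

Our first lemma says that a single voter hardly ever destroys almost all of a large set of configurations.

\begin{lemma}\label{lem:steer}
For every constant $K\ge 1$ there is a constant $C$ with the following property.
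Let $\Omega$ be a set with $P(\Omega)\ge L^{-Km}$.
Then, with probability at least $1-m^{-3}$, the members of $\Omega$ that serve a random ranking have measure at least $\exp(-L^C)P(\Omega)$.
\end{lemma}

\begin{proof}
Put $\delta=L^{-K-2}$, $\tau=\lceil L^3/\delta^2\rceil$, $T=2k\tau$ and $\eta=1/T$.
Divide $[-2,2]^k$ into $M\le(5\sqrt k/\eta)^k$ cubes of diameter at most $\eta$.
We reveal at most $T$ alternatives from the top of the ranking.
Each time an alternative $a$ is revealed, we shrink $\Omega$ by confining $g_a$ to one cube.
We only use cubes that are \emph{heavy} for $a$, meaning that they keep at least an $\eta/M$ fraction of the current set.
In total we keep a fraction of at least $(\eta/M)^T\ge\exp(-L^C)$.
In particular, the current set always has measure at least $(2L^K)^{-m}$.

Given a unit $\mu$ and an unrevealed $a$, let $c_a$ maximize $\ip{\mu}{c_a}$ among the centers of the heavy cubes for $a$.
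We claim that the average of $\ip{\mu}{c_a}$ over the unrevealed $a$ is at least $\delta$.
Put $y[a]=\ip{\mu}{c_a}$ for unrevealed $a$, and $y[a]=0$ otherwise.
Let $G$ follow $P$ conditioned on the current set.
The cubes that are not heavy for $a$ have total probability at most $\eta$.
So the positive entries of $G^\top\mu-y$ have expected sum at most $5\sqrt k\,\eta m+2\sqrt k\,T\le\delta m$.
All its entries sum to $-\sum_ay[a]$.
If $\sum_ay[a]<\delta m$, then $\Ex\|G^\top\mu-y\|_1\le3\delta m$.
By Markov's inequality and~\eqref{eq:ball}, the current set then has measure at most $2(36\sqrt k\,\delta)^m<(2L^K)^{-m}$.
This contradiction proves the claim.

We use the claim to steer the sum $W$ of the chosen centers.
Let $r=4k/\delta$ and $R=3r\sqrt k$.
The \emph{targets} are the $2k$ points on the coordinate axes at distance $R$ from the origin, and we visit them in turn.
While the current target $z$ satisfies $|W-z|>r$, take $\mu=(z-W)/|z-W|$, reveal the next alternative $a$, and choose the cube with center $c_a$.
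Then
\[
|W+c_a-z|\le|W-z|-\ip{\mu}{c_a}+\frac{|c_a|^2}{2|W-z|}\le|W-z|-\ip{\mu}{c_a}+\frac\delta2 .
\]
So the distance to $z$ starts at no more than $3R$, changes by at most $2\sqrt k$ per step, and decreases by at least $\delta/2$ per step in expectation.
Since $3R\le\tau\delta/4$, Azuma's inequality shows that it drops to $r$ within $\tau$ steps, except with probability $\exp(-\Omega(\tau\delta^2/k))=\exp(-\Omega(L^2))$.

If all targets are reached, then every $G$ in the final set has, for each target, a sum $S_t$ within $r+T\eta\le2r$ of it.
Every unit vector has inner product at most $-R/\sqrt k=-3r$ with some target.
So $G$ has no witness, and it serves the ranking.
\end{proof}

Let $\Omega_t$ be the set of regular configurations that serve the first $t$ voters.
Put $Z_t=P(\Omega_t)$ and $X_t=1-Z_{t+1}/Z_t$.
Then $Z_0\ge1/2$, and $X_t$ has mean $p$ given the first $t$ voters.
Let $B=L^C$, with $C\geq 1$ as in Lemma~\ref{lem:steer}.
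If $n=o(m^3)$, then w.h.p.\ $-\ln(1-X_t)\le B$ for all $t<n$ with $Z_t\ge L^{-Km}$.
Distinguishing whether $X_t\le1/2$, we get for all these $t$ that
\begin{equation}\label{eq:loss}
\ln Z_t-\ln Z_{t+1}\le\min\{2BX_t,\;X_t+4BX_t^2\}.
\end{equation}

\begin{theorem}\label{thm:pos2}
There is a constant $C$ such that, if $m=d+1+k$ with $1\le k\le L$ and $n\le m/(p_kL^C)$, then w.h.p.\ a random profile is $d$-Euclidean.
\end{theorem}

\begin{proof}
Take $K=1$, and stop at time $n$ or as soon as $Z_t<L^{-m}$.
The sum of $2BX_t$ before the stopping time has mean at most $2Bpn\le2m$.
So w.h.p.\ it is at most $\frac12m\ln L$.
By~\eqref{eq:loss} the process then reaches time $n$ with $Z_n\ge L^{-m}>0$.
\end{proof}

For the rest of this section $k$ is fixed and $\eps<1/4$.
To use the second bound in~\eqref{eq:loss}, we show that two different configurations rarely fail on the same ranking.
For regular $G,G'$ let $\rho(\mu)$ be the distance from $G^\top\mu$ to the row space of $G'$, divided by $\sqrt m$.
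Put $\alpha=L^{-1+\eps}$.
The next two lemmas are uniform over regular configurations.
The first uses the Lyapunov function method for walks in a wedge (see~\cite{MPW}).

\begin{lemma}\label{lem:wedge}
The probability that a random ranking has a witness $\mu$ for $G$ with $\rho(\mu)\ge\alpha$, and also a witness $\mu'$ for $G'$, is at most $m^{-1}\exp(-\Omega(L^\eps))$.
\end{lemma}

\begin{proof}
By Hoeffding's inequality for sampling without replacement, we may discard an event of probability $\exp(-\Omega(L^2))$ and assume the following.
For all $t$ and both configurations, the sums over the top $t$ and over the bottom $t$ alternatives have length at most $L\sqrt t$.
Let $\mu_0,\mu_0'$ be points of an $L^{-9}$-net of the unit sphere closest to $\mu,\mu'$.
There are $L^{O(1)}$ such pairs, so we fix one.

Rescale $G^\top\mu_0$ and $G'^\top\mu_0'$ to vectors $y,y'$ of length $\sqrt m$.
By regularity both factors are $\sqrt3+o(1)$.
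Since $\rho(\mu)\ge\alpha$, the angle $\theta$ between $y$ and $y'$ lies in $[\alpha,\pi-\alpha]$.
Identify $\R^2$ with $\mathbb C$ and put
\[
z_a=\frac{y[a]+y'[a]}{2\cos(\theta/2)}+\mathrm{i}\,\frac{y[a]-y'[a]}{2\sin(\theta/2)} .
\]
For a uniform $a$, this vector has mean zero and identity covariance, and $|z_a|=O(1/\alpha)\le L$.
Let $W_t$ be the sum of the $z_a$ over the top $t$ alternatives.
The corresponding sums of $y$ and of $y'$ are at least $-2L^{-8}\sqrt t$, and $L^{-6}\cos(\theta/2)\ge 2L^{-8}$.
Therefore
\begin{equation}\label{eq:good}
|W_t|\le L^2\sqrt t\qquad\text{and}\qquad W_t+L^{-6}\sqrt t\in\{re^{\mathrm{i}\varphi}:r\ge0,\ |\varphi|\le(\pi-\alpha)/2\}.
\end{equation}
The sums of the $-z_a$ over the bottom $t$ alternatives satisfy the same conditions.

Let $T=\lfloor m/L^7\rfloor$ and $\kappa=1+\alpha/20$.
We show that~\eqref{eq:good} holds for all $t\le T$ with probability at most $L^{O(1)}m^{-\kappa/2}$.
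Define $F(re^{\mathrm{i}\varphi})=r^\kappa\cos((1+\alpha/10)\varphi)$ on the larger wedge $|\varphi|\le\pi/2-\alpha/4$.
There $F\ge\alpha r^\kappa/12$, the Laplacian of $F$ is at most $-L^{-2}r^{\kappa-2}$, and the derivatives of order $j\le3$ are $O(r^{\kappa-j})$.

Put $Y_t=W_t+2L^{-6}\sqrt{t+L^{24}}$, and suppose that~\eqref{eq:good} holds at time $t<T$.
Then $Y_t$ lies in the smaller wedge, and $r=|Y_t|$ satisfies
\[
L^6\le L^{-6}\sqrt{t+L^{24}}\le r\le2L^2\sqrt{t+L^{24}} .
\]
The step $Y_{t+1}-Y_t$ has length at most $2L$, so it stays in the larger wedge.
Its conditional mean has length at most $O(L^2\sqrt T/m)+L^{-6}/\sqrt{t+L^{24}}=O(L^{-3}/r)$.
Its conditional second moment matrix is $I+O(L^{-5})$, because at most $T$ of the $z_a$ have been removed.
Taylor's formula gives, conditionally on the past,
\[
\Ex F(Y_{t+1})-F(Y_t)\le r^{\kappa-2}\bigl(-\tfrac12L^{-2}+O(L^{-3})+O(L^3/r)\bigr)<0 .
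\]
So $F(Y_t)$, stopped at the first violation of~\eqref{eq:good}, is a nonnegative supermartingale.
It starts at $L^{O(1)}$.
If there is no violation up to time $T$, then $F(Y_T)\ge L^{-O(1)}m^{\kappa/2}$.
Markov's inequality gives the asserted bound.

Now condition on top $T$ alternatives that satisfy~\eqref{eq:good}, and reveal the ranking from the bottom.
Since $|W_T|\le L^2\sqrt T$ and at most $2T$ alternatives are removed, all the estimates remain valid.
So both ends satisfy~\eqref{eq:good} with probability at most $L^{O(1)}m^{-\kappa}=L^{O(1)}m^{-1}\exp(-L^\eps/20)$.
\end{proof}

The second lemma counts extreme rays in the way Barndorff-Nielsen and Baxter~\cite{BB} count facets.

\begin{lemma}\label{lem:belt}
For every unit vector $w$, the probability that a random ranking has a witness $\mu$ for $G$ with $|\ip{w}{\mu}|\le L^{-\eps}$ is $o(p)$, uniformly in $w$.
\end{lemma}

\begin{proof}
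For $k=1$ there is no such $\mu$, so let $k\ge2$.
Perturb $w$ slightly so that it lies outside the span of the block sums of every partition into $k$ blocks.
It suffices to consider witnesses in the \emph{belt} $|\ip{w}{\mu}|\le2L^{-\eps}$.

Project $G$ onto $w^\perp$ and apply~\eqref{eq:linear} with a generic $b$ and with $-b$.
With probability at least $1-2p_{k-1}=1-o(p)$, zero is a combination of the projected $S_t$ with all coefficients positive.
These vectors span $w^\perp$, so then no witness lies in $w^\perp$.
In that case the pointed cone generated by the witnesses lies on one side of $w^\perp$.
If it meets the belt, then by the triangle inequality so does one of its extreme rays.

A unit vector $\mu$ on an extreme ray is orthogonal to $k-1$ linearly independent sums $S_t$.
These cut the ranking into $k$ blocks whose sums are orthogonal to $\mu$.
The partition into these blocks determines $\mu$ up to sign, and we call $\pm\mu$ its \emph{normal}.
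By regularity, no proper nonempty subset of a block has a sum orthogonal to $\mu$.
Hence each cyclic order of a block has exactly one rotation along which all partial sums of $\ip{\mu}{g_a}$ are nonnegative.
So a partition with block sizes $b_1,\dots,b_k$ accounts for at most $2\,k!\prod_j(b_j-1)!$ rankings.
The probability of an extreme ray in the belt is therefore at most
\[
2\,k!\,q_k\cdot\Pr[\text{the normal of the cycle partition of $\pi$ lies in the belt}\mid\cyc(\pi)=k].
\]

List the cycles of a uniform $\pi$ in random order.
The sequence of lengths $(b_1,\dots,b_k)$ has probability $1/(k!\,b_1\cdots b_k)$, and its largest entry is at least $m/k$.
So the probability that there are $k$ cycles and one of the $k-1$ shortest has length outside $[L,m/L]$ is $O(L^{k-2}\ln L/m)=o(q_k)$.
Given lengths in this range, these $k-1$ cycles are uniformly random disjoint sets.
The $g_a$ are bounded and centered, and their covariance tends to $I/3$.
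By the central limit theorem for sampling without replacement, the $k-1$ sums, each divided by the square root of its length, converge jointly to independent isotropic Gaussian vectors.
So the normal is asymptotically uniform, and it lies in the belt with probability $o(1)$.
\end{proof}

\begin{theorem}\label{thm:pos3}
Let $k\ge1$ and $0<\eps<1/4$ be fixed, and let $m=d+1+k$.
If $n\le(1-4\eps)\,km\ln L/p_k$, then w.h.p.\ a random profile is $d$-Euclidean.
\end{theorem}

\begin{proof}
For regular $G,G'$ let $\ov(G,G')\le p$ be the probability that neither serves a random ranking.
Put $\alpha'=L^{-1+2\eps}$.
Call the pair \emph{separated} if $\rho\ge\alpha$ on the whole unit sphere, and \emph{close} if $\rho\le\alpha'$ on the whole unit sphere.
Separated pairs have $\ov\le p\exp(-\Omega(L^\eps))$ by Lemma~\ref{lem:wedge}.
Note that $\rho(\mu)$ is the norm of a linear image of $\mu$.
If the pair is not close, then the top singular vector $w$ of this linear map satisfies $\rho(\mu)\ge\alpha'|\ip{w}{\mu}|$ for all $\mu$.
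So every witness for $G$ has $\rho(\mu)\ge\alpha$ or $|\ip{w}{\mu}|\le L^{-\eps}$, and Lemmas~\ref{lem:wedge} and~\ref{lem:belt} give $\ov=o(p)$.

If a pair is not separated, then $|G^\top\mu-G'^\top\mu'|\le\alpha\sqrt m$ for some $|\mu|=1$ and $|\mu'|\le2$.
Rounding $\mu$ and $\mu'$ to $\alpha$-nets and applying~\eqref{eq:ball} with $r=3\alpha$ shows that these pairs have $(P\otimes P)$-measure at most $L^{O(1)}(18\sqrt k\,\alpha)^m\le L^{-m/2}$.
The same argument, applied to each of the $k$ independent rows of $G$, shows that the close pairs have measure at most $L^{O(1)}(18\sqrt k\,\alpha')^{km}\le L^{-(1-3\eps)km}$.

Let $M_t$ be the measure of the non-separated pairs in $\Omega_t\times\Omega_t$.
A regular pair survives $t$ voters with probability $(1-2p+\ov)^t\le e^{-2pt+n\ov}$.
Hence, for $t\le n$,
\[
\Ex M_t\le e^{-2pt}\bigl(L^{-m/2}e^{o(pn)}+L^{-(1-3\eps)km}e^{pn}\bigr)\le e^{-2pt-2m}.
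\]
So w.h.p.\ $M_t\le e^{-2pt-m}$ for all $t\le n$.

Stop at time $n$, or as soon as this bound fails, or as soon as $Z_t<e^{-pt-m/4}$.
Before the stopping time $Z_t\ge L^{-km}$, so~\eqref{eq:loss} applies with $K=k$.
Moreover, the conditional mean of $X_t^2$ is the average of $\ov$ over $\Omega_t\times\Omega_t$.
It is at most
\[
p\exp(-\Omega(L^\eps))+pM_t/Z_t^2\le p\exp(-\Omega(L^\eps)).
\]
Since $B=L^{O(1)}$ and $pn=O(m\ln L)$, w.h.p.\ the sum of $4BX_t^2$ before the stopping time is $o(m)$.
The corresponding sum of $X_t-p$ is a martingale with variance at most $pn$, so w.h.p.\ it is also $o(m)$.
By~\eqref{eq:loss}, w.h.p.\ $Z_t\ge e^{-pt-o(m)}$ at the stopping time $t$.
Thus w.h.p.\ the process does not stop early, and $Z_n>0$.
\end{proof}

\section{The boundary for random profiles}\label{sec:main}

In this section, we derive the entries of Table~\ref{tab:overview}.

\begin{theorem}\label{thm:thresholds}
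Fix $k\ge1$ and $\eps\in(0,1)$, and let $d\to\infty$.
\begin{itemize}
\item[(a)] Let $m^*=d\ln d/k$. The probability that a random profile with $d+1+k$ voters is $d$-Euclidean tends to $1$ if $m\le(1-\eps)m^*$, and to $0$ if $m\ge(1+\eps)m^*$.
\item[(b)] Let $n^*=k!\,d^2\ln\ln d/(\ln d)^{k-1}$. The probability that a random profile with $d+1+k$ alternatives is $d$-Euclidean tends to $1$ if $n\le(1-\eps)n^*$, and to $0$ if $n\ge(1+\eps)n^*$.
\end{itemize}
\end{theorem}

\begin{proof}
For (a) we may assume $m\sim(1\pm\eps)m^*$ by monotonicity.
Then $L\sim\ln d$, and Theorems~\ref{thm:pos1} and~\ref{thm:neg1}(i) apply with a smaller $\eps$.
For (b), \eqref{eq:asym} gives $km\ln L/p_k\sim n^*$, and Theorems~\ref{thm:pos3} and~\ref{thm:neg2} apply in the same way.
\end{proof}

\begin{theorem}\label{thm:dimension}
As $n,m\to\infty$, the deficiency of a random profile satisfies the following w.h.p.
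\begin{itemize}
\item[(a)] If $m/n\to\infty$, then $\Delta=(1+o(1))\,n\ln m/m+O(1)$.
\item[(b)] If $m/n$ tends to a positive finite limit other than $1$, then $\Delta=\Theta(\ln m)$.
\item[(c)] If $m=n$, then $\Delta=\Omega(\sqrt n)$.
\item[(d)] If $n/m\to\infty$ and $n=m^{\gamma+o(1)}$ with $1\le\gamma\le2$, then $\Delta=(c+o(1))\ln m$, where $c\in[0,1]$ solves $c-c\ln c=2-\gamma$ (with $0\ln0=0$).
\end{itemize}
\end{theorem}

\begin{proof}
Write $\min\{n,m\}=d+1+k$, so that a profile is $d$-Euclidean exactly when $\Delta>k$.

For (a), Theorem~\ref{thm:neg1}(i) gives $\Delta\le\lceil(1+\eps)nL/(m-1)\rceil$.
Theorem~\ref{thm:pos1} and $\Delta\ge0$ give $\Delta\ge\lfloor(1-\eps)nL/m\rfloor$.

For (b), Theorem~\ref{thm:neg1}(ii) gives $\Delta=O(L)$.
The lower bound follows from Theorem~\ref{thm:pos1} with $k=\lfloor nL/(2m)\rfloor$ if $m>n$.
If $m<n$, it follows from Theorem~\ref{thm:pos2} and~\eqref{eq:asym} with $k=\lfloor L/2\rfloor$.

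Part (c) is Theorem~\ref{thm:diag}.

For (d), let $k=\lfloor c'L\rfloor$ with $0<c'<1$.
By~\eqref{eq:asym}, the bounds on $n$ in Theorems~\ref{thm:neg2} and~\ref{thm:pos2} are both $m^{2-c'+c'\ln c'+o(1)}$.
This exponent strictly decreases in $c'$ and equals $\gamma$ at $c'=c$.
So $\Delta>k$ if $c'<c$, and $\Delta\le k$ if $c'>c$.
For $c=1$, the missing upper bound is Theorem~\ref{thm:neg1}(i) with $k=\lceil(1+\eps)L\rceil$.
\end{proof}

\section{Conclusion}\label{sec:concl}

Several questions remain.
First, the order of the deficiency for $n=m$ is unknown to us, as is the leading constant in Theorem~\ref{thm:dimension}(b).
Second, Theorem~\ref{thm:neg2} holds for all $k\le\ln m$, but for growing $k$ we match it only up to a polylogarithmic factor.
Third, our embeddings for many voters come from a volume argument, and we do not know how close to the threshold they can be found in polynomial time.
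Last, all our results are asymptotic and concern typical profiles.
They leave untouched the question of Bulteau and Chen~\cite{BC} about the smallest non-$3$-Euclidean profile with four voters.

\end{document}
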